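\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{Calculating the Information a Reward Maximizer Needs\\ in a Modular World Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harwood, Faustino and Altair showed that an optimal policy carries information $n\log m$ about a uniformly random Controlled Markov Process with $n$ states and $m$ actions. We ask how much information a world model must carry in order to yield that policy if it is \emph{modular}, meaning that its entry for each state is computed from that state's transition probabilities alone. We find the answer as $n\to\infty$, with leading constants, for any non-constant reward under discounted or time-averaged maximisation. There is an explicit critical probability $p_c\in(0,1)$. Finding the optimal policy with a fixed probability $p<p_c$ costs a constant times $(n\log n)^{3/2}$, and the constant does not depend on $p$. For $p>p_c$ the cost jumps to $n^2R\big((\log p/\log p_c)^2\big)$, where $R$ is the rate--distortion function of the exponential distribution. If each state--action pair has its own entry, the cost is $\frac m2n^2\log n$ for every $p\in(0,1)$. We also find the cost when $n^\beta$ wrong actions are tolerated, for $\beta<1/2$.

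\vspace{1em}
\noindent\textbf{Keywords:} World Models, Markov Decision Processes, Mutual Information, Distributed Compression.
\end{abstract}

\section{Introduction}

\subsection{How much must a world model know?}

Harwood, Faustino and Altair \cite{HFA} measure the world model implicit in an agent by the mutual information between its policy and its environment. Under a uniform prior over environments with $n$ states and $m$ actions, an optimal policy for a single reward carries exactly $n\log m$. The environment has about $mn^2$ parameters, so this suggests that one goal forces very little knowledge of the world.

A policy, however, differs from what is usually called a model. The optimal action in one state depends on the dynamics in every state, so the policy is written down after planning. A model is the input to planning, and it is normally assembled from parts which each describe one part of the world. We call a model \emph{modular} if its entry for each state is computed from the dynamics of that state alone. Our question is: how much information must a modular model contain if the optimal policy can be computed from it?

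We impose no other restriction. The entries need not resemble probabilities, they may be designed for the reward in question, and the planner has unlimited computing power. One might therefore hope that a few numbers per state would do.

We show that the cost is polynomially larger, and that it depends discontinuously on the required probability of success. Below a critical probability it is of order $(n\log n)^{3/2}$, and almost all of the information concerns a vanishing fraction of the states. Above that probability it is of order $n^2$. As the probability of success tends to one, the model and the one-step expected rewards together determine the whole transition matrix of the optimal policy, with vanishing relative error. In this sense modularity and a single goal are enough to force a predictive world model.

\subsection{Related work}

The closest work is \cite{HFA}, from which we take the environments, the prior, the rewards and the measure of information. Its argument uses the symmetry of the prior under relabelling of actions. Symmetry does not show how the optimal action in one state depends on the others, and this dependence is what we have to compute.

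Several results extract transition probabilities from an agent. Richens and Everitt \cite{RE} assume robustness to many distributional shifts. Richens, Abel, Bellot and Everitt \cite{RABE} assume competence on many goals, and Cifuentes \cite{Cif} extends their theorem to stochastic policies and partial observability. Letcher et al.\ \cite{Let} recover dynamics from numerical $Q$-values for a collection of rewards. Batra \cite{Bat} determines what is revealed by the optimal actions for all rewards in a class. We require only the optimal actions for one reward, and make an assumption about storage instead.

The value equivalence principle \cite{Gri} says that a model need only keep what planning uses. Arumugam and Van Roy \cite{AVR} turn this into a rate--distortion problem, with an encoder that sees the whole environment. For our task such an encoder could simply store the policy. Communication constraints have been studied for the distributed control of a known process \cite{RTW} and for value estimation from distributed data \cite{ZWY}. In those settings the parties hold observations, and not separate parts of the transition kernel.

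Mathematically, a modular model is a simultaneous message protocol \cite{KNR}. Ordentlich and Polyanskiy \cite{OP} find the optimal squared error for multiplying separately compressed Gaussian matrices. A rate--distortion function enters Theorem \ref{thm:above} for the same reason as in their work: a vector must be compressed before it is known what it will be multiplied by. Our other lower bounds are related to packing bounds for learning half-spaces \cite{Long}. The observation that a few Bellman updates often determine the optimal policy appears in \cite{LRD}. We use leave-one-out arguments, as \cite{AKY} does for empirical models, and the stochastic domination notation of \cite{EKY}. We know of no earlier determination of the cost of a modular model, or of its threshold.

\section{Setup}

\subsection{Environments}

The states are $S=\{1,\dots,n\}$ and the actions are $A=\{1,\dots,m\}$. We fix $m\ge2$ and let $n\to\infty$. The \emph{row} $P_{sa}\in\mathbb R^n$ is the distribution of the next state after action $a$ in state $s$. Write $X_s=(P_{sa})_{a\in A}$ and $X=(X_s)_{s\in S}$. Under the uniform prior the rows are independent and uniform on the simplex. We standardise them as
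\[
z_{sa}=\sqrt{n(n+1)}\,\big(P_{sa}-\tfrac1n\one\big).
\]
Each $z_{sa}$ has mean zero and identity covariance in the hyperplane $\one^\perp$. Norms are Euclidean unless marked, and $e_s$ is the $s$-th basis vector.

\subsection{Rewards and Policies}

For each $n$ we are given a non-constant reward $r:S\to(0,1)$. The objective is either the discounted sum of rewards, with a fixed $\gamma\in(0,1)$, or their time average, in which case we set $\gamma=1$. The optimal policy $\Pi=\Pi(X):S\to A$ is almost surely unique \cite{HFA}.

Let $\rho$ be the unit vector obtained by centring and rescaling $r$. Then $y_{sa}=\ip{z_{sa}}{\rho}$ is the standardised expected reward one step ahead. These variables are independent and have a common density $f$ and distribution function $F$. The \emph{greedy} action at $s$ attains $M_s=\max_ay_{sa}$, and $z_s^*$ denotes its standardised row. Put
\[
\sigma^2=\operatorname{Var}M_s,\qquad g=m(m-1)\int f^2F^{m-2}.
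\]
Both lie between positive constants depending only on $m$ (Appendix \ref{ap:facts}). We assume that $\sigma g$ tends to a limit $\alpha$, as it always does along a subsequence. The reward affects our results only through $\alpha$.

\subsection{Modular Models}

\begin{definition}
A \emph{state-wise model} is a family $U=(U_s)_{s\in S}$ in which $U_s$ is a function of $X_s$ and of private randomness. A \emph{row-wise model} is a family $U=(U_{sa})$ in which $U_{sa}$ is a function of $P_{sa}$ and of private randomness. A \emph{planner} is a function which takes $U$ and returns a policy.
\end{definition}

The sources of private randomness are independent of one another and of $X$. Entries take values in standard Borel spaces. The functions may depend on the index of the entry, on $r$ and on $\gamma$.

\subsection{Mutual Information}

Fix $0<p<1$ and $0\le\beta<1/2$. A planner \emph{succeeds} if its policy differs from $\Pi$ in fewer than $n^\beta$ states. For $\beta=0$ this means that it returns $\Pi$ exactly. Define
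\[
C_{\rm state}(p,\beta)=\inf\{I(X;U): U\text{ is state-wise and some planner succeeds with probability}\ge p\},
\]
and define $C_{\rm row}(p,\beta)$ in the same way. Logarithms are natural. All our upper bounds use deterministic entries with finitely many values, so the costs can also be read as expected storage sizes. Without modularity the cost is at most $n\log m$, since we can take $U=\Pi$.

\section{Results}

Define the critical probability
\begin{equation}\label{eq:pc}
p_c=\exp\big(-\gamma^2\alpha/\sqrt\pi\big).
\end{equation}
For a unit exponential variable $Y$, let
\[
R(D)=\inf\{I(Y;\hat Y):\E(Y-\hat Y)^2\le D\}.
\]
This function is finite, continuous and positive on $(0,1)$ \cite{Ber}. We will obtain the following costs, each up to a factor $1+o(1)$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Model & Range & Cost & \\
\hline
State-wise & $\beta=0$ and $p>p_c$ & $n^2R\big((\log p/\log p_c)^2\big)$ & Theorem \ref{thm:above}\\
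State-wise & $\beta>0$ or $p<p_c$ & $\frac{\sqrt2}{3}\gamma\alpha\big((1-2\beta)\,n\log n\big)^{3/2}$ & Theorem \ref{thm:below}\\
Row-wise & all $p$ and $\beta$ & $(\frac12-\beta)\,mn^2\log n$ & Theorem \ref{thm:row}\\
\hline
\end{tabular}
\end{center}

For example, take two actions and time-averaged reward. If one goal state is rewarded above all the others, which are equal, then $f$ tends to a centred exponential density. This gives $\alpha=\sqrt5/2$ and $p_c\approx0.532$. If $\|\rho\|_\infty\to0$, then $f$ tends to the normal density. This gives $\alpha=\sqrt{\pi-1}/\pi$ and $p_c\approx0.769$.

The threshold comes from a relation between planning and prediction. Put $\delta=n^{-2/5}$, and let $\bar y_{sa}$ be $y_{sa}$ rounded down to a multiple of $\delta n^{-10}$. We call $(\bar y_{sa})_{a\in A}$ the \emph{header} of $s$. Since $|y_{sa}|\le n+1$, adding each header to its entry costs $O(n\log n)$ in total, which is negligible in every line of the table. For a state-wise model with headers, define its \emph{distortion} $D$ by
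\[
\hat z_s=\E[z_s^*\mid U_s],\qquad D=\frac1{n^2}\sum_s\E\|z_s^*-\hat z_s\|^2 .
\]
We always have $D\le1+o(1)$.

\begin{lemma}\label{lem:core}
For a state-wise model with headers, every planner returns $\Pi$ with probability at most $p_c^{\sqrt D}+o(1)$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:core}.
\end{proof}

\begin{theorem}\label{thm:predict}
Suppose that a planner for a state-wise model returns $\Pi$ with probability at least $p$. Then from $U_s$ and the header of $s$ one can compute a probability vector $\hat P_s$ such that
\[
\E\sum_s\|\hat P_s-P_{s\Pi(s)}\|^2\le\Big(\frac{\log p}{\log p_c}\Big)^2+o(1).
\]
By comparison, the uninformed guess $\hat P_s=\frac1n\one$ has error $1+o(1)$.
\end{theorem}
\begin{proof}
Add the headers and take $\hat P_s=\frac1n\one+\hat z_s/\sqrt{n(n+1)}$. Lemma \ref{lem:core} gives $D\le(\log p/\log p_c)^2+o(1)$, which is the claim with greedy actions in place of optimal ones. By Lemma \ref{lem:expand}(b) and fact (E4) of Appendix \ref{ap:facts}, the two differ in $o(n)$ states in expectation. By (E2) every $\|z_{sa}\|^2$ is concentrated at $n$, so each such state contributes $O(1/n)$. The same concentration gives the last statement.
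\end{proof}

\subsection{Proof Strategy and Notation}\label{sec:strategy}

The value of an action splits into a one-step, a two-step and a three-step term, of sizes $1$, $n^{-1/2}$ and $n^{-1}$. The first can be stored in the header. The second decides the optimal action in about $\sqrt n$ states. Each of these has to describe a vector of length $n$, which accounts for the exponent $3/2$. The third decides the action in a bounded number of states, but it involves a row from almost every state. A model can ignore it and be right with probability $p_c$, or pay order $n^2$ to do better. We now make this precise.

An event is \emph{negligible} if its probability is $O(n^{-K})$ for every $K$. We write $Y\prec B$, or $Y=O_\prec(B)$, if the event $|Y|>n^\varepsilon B$ is negligible for every $\varepsilon>0$. These bounds are uniform over states, actions, rewards and models. The letters $c,C$ denote positive constants, and ``w.h.p.'' means with probability tending to one. A \emph{block} is the collection of variables attached to one state, such as $(X_s,U_s)$. Distinct blocks are independent.

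Put $\kappa=\gamma/\sqrt{n(n+1)}$ and $T(\theta)_s=\max_a\ip{z_{sa}}\theta$. The map $T$ is positively homogeneous and is unchanged when a constant is added to $\theta$. After a shift and a rescaling, the discounted and time-averaged Bellman equations \cite{Put} therefore both become
\begin{equation}\label{eq:bellman}
v=\rho+\kappa T(v),\qquad \Pi(s)=\arg\max_a\ip{z_{sa}}v .
\end{equation}

We need approximations to $v$ which hardly use the states with a near tie. Divide the line into \emph{bins} $[i\delta,(i+1)\delta)$. A bin is \emph{regular} if $0<\sup f\le(1+n^{-1/10})\inf f$ on it. Let $\cT$ be the set of states $s$ for which the highest bin containing any $y_{sa}$ is regular and contains exactly two of them. For $s\in\cT$ let $M_s^\circ$ be the left endpoint of that bin, and otherwise let $M^\circ_s=\max_a\bar y_{sa}$. The headers determine $\cT$ and $M^\circ$. Given a state-wise model with headers, define
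\begin{align*}
v^\circ&=\rho+\kappa M^\circ+\kappa^2\xi, & \xi_j&=\ind{j\notin\cT}\,\ip{z_j^*}{M^\circ},\\
\hat v&=\rho+\kappa M^\circ+\kappa^2\hat\xi, & \hat\xi_j&=\ind{j\notin\cT}\,\ip{\hat z_j}{M^\circ}.
\end{align*}
A planner can compute $\hat v$. We call $\ip{z_{sa}}{\hat v}$ the \emph{score} of $a$ at $s$, and write $\hat\pi$ for the policy which maximises the scores. To compute $\hat\pi$, a planner also needs some knowledge of the rows.

\begin{lemma}\label{lem:expand}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\ip{z_{sa}}{v-v^\circ}\prec n^{-11/10}$.
\item[(b)] For $\theta=v$ and for $\theta=\hat v$, we have $\ip{z_{sa}}{\theta-\rho-\kappa M}\prec n^{-1}$ and $\ip{z_{sa}}\theta-y_{sa}\prec n^{-1/2}$.
\item[(c)] If $\theta\perp\one$ is a function of $X_s$ and $\|\theta\|_\infty\le1$, then $\ip\theta{\hat v-\rho}\prec n^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
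See Appendix \ref{ap:expand}.
\end{proof}

Call an ordered pair of distinct actions at a state \emph{$\varepsilon$-close} if their scores differ by at most $n^{-1+\varepsilon}$.

\begin{lemma}\label{lem:close}
For fixed $\varepsilon>0$, the expected total number of $\varepsilon$-close pairs is $O(n^\varepsilon)$. Moreover, w.h.p.\ the following holds for every $\frac1{100}$-close pair $(a,b)$ at every state $s$. The numbers $y_{sa}$ and $y_{sb}$ lie in one regular bin, and every other $y_{sa'}$ lies outside this bin and at distance at least $n^{-9/20}$ from $y_{sa}$.
\end{lemma}
\begin{proof}
The vector $\theta=\rho+\kappa(M-M_se_s)$ is independent of $X_s$. Outside a negligible event, $\|\theta-\rho\|\le\frac12$, and closeness implies $|\ip{z_{sa}-z_{sb}}\theta|\le2n^{-1+\varepsilon}$ by Lemma \ref{lem:expand}(b). Given such a $\theta$, the density of $\ip{z_{sb}}\theta$ is at most $2$, by (F1). So for any event $\cE$ determined by the other rows at $s$,
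\[
\P\big((a,b)\text{ is $\varepsilon$-close at }s,\ \cE\big)\le8n^{-1+\varepsilon}\,\P(\cE)+O(n^{-10}).
\]
The sure event gives the first claim.

For the second, let $\cE$ be the event that $y_{sa}$ lies in an irregular bin, or lies within $n^{-9/20}$ of an endpoint, or shares its bin with an action other than $b$. By (E5), $\P(\cE)=O(n^{-1/20})$. A union bound shows that w.h.p.\ no $\frac1{100}$-close pair satisfies $\cE$. Finally, $y_{sb}$ is in the same bin as $y_{sa}$ because $y_{sa}-y_{sb}\prec n^{-1/2}$ for such a pair.
\end{proof}

\begin{lemma}\label{lem:attain}
Fix $\varepsilon>0$ and $0\le\beta<1/2$.
\begin{enumerate}
\item[(a)] $\P(\hat\pi=\Pi)\ge p_c^{\sqrt D}-o(1)$.
\item[(b)] The expected number of states where $\hat\pi\ne\Pi$ is $O(n^\varepsilon)$.
\item[(c)] The number of states whose two highest scores differ by at most $n^{-1+\beta-\varepsilon}$ is $o(n^\beta)$ in probability.
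\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:expand}(b), $\ip{z_{sa}}{v-\hat v}\prec n^{-1}$. Outside a negligible event, the actions $\hat\pi(s)$ and $\Pi(s)$ are therefore equal or $\varepsilon$-close. Lemma \ref{lem:close} now gives (b), and it also gives (c) for $\beta>0$. Part (a), and part (c) for $\beta=0$, are proved in Appendix \ref{ap:core}.
\end{proof}

\subsection{State-wise models above the threshold}

Lemmas \ref{lem:core} and \ref{lem:attain} relate the probability of success to the distortion. It remains to find the cost of a given distortion. We write $P_{sa}=E_{sa}/\ip{E_{sa}}\one$, where the vectors $E_{sa}$ have independent unit exponential coordinates. The sums $\ip{E_{sa}}\one$ can be taken independent of $(X,U)$.

\begin{lemma}\label{lem:rd}
Fix $0<D_0<1$. A state-wise model with headers and $D\le D_0+o(1)$ has $I(X;U)\ge(R(D_0)-o(1))n^2$. Conversely, for every $\varepsilon>0$ and all large $n$, there is a deterministic state-wise model with headers, $D\le D_0+\varepsilon$ and entropy at most $(R(D_0)+\varepsilon)n^2$.
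\end{lemma}
\begin{proof}
Let $E_s^*$ be the exponential vector of the greedy action, and let $Q$ be the unit exponential law. The law of $E_s^*$ has density at most $m$ with respect to $Q^{\otimes n}$. Relative entropy with respect to a product measure is superadditive, so
\[
I(X_s;U_s)\ge I(E_s^*;U_s)\ge\sum_i\E\,\mathrm{KL}\big(\mathrm{Law}(E^*_{si}\mid U_s)\,\|\,Q\big)-\log m .
\]
Choose $(s,i)$ uniformly and put $Y=E_{si}^*$ and $\hat Y=1+\hat z_{si}$. The average of the relative entropies above is at least $I(Y;(s,i,U_s))\ge I(Y;\hat Y)$. Since $I(X;U)=\sum_sI(X_s;U_s)$, we get
\[
I(X;U)\ge n^2I(Y;\hat Y)-n\log m .
\]
By (E2), $\E(Y-\hat Y)^2=D+o(1)$. The law of $Y$ has density at most $m$ with respect to $Q$, and relative entropy at most $(\log m)/n$. It therefore converges to $Q$ together with its second moment. Hence the increasing function $\tilde Y$ of $Y$ which has law $Q$ satisfies $\E(Y-\tilde Y)^2\to0$. It follows that $I(Y;\hat Y)\ge I(\tilde Y;\hat Y)\ge R(D_0+o(1))$.

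For the converse, take the codebook in (F5), with $\varepsilon/2$ in place of $\varepsilon$. Store the header and the codeword nearest to $E_s^*$. The distance from $E_{sa}$ to the codebook is a $1$-Lipschitz function, so its variance is at most $4$. The largest of the $m$ distances thus has root mean square at most $\sqrt{n(D_0+\varepsilon/2)}+2\sqrt m$. By (E2), the codeword minus $\one$ estimates $z_s^*$ with mean squared error at most $n(D_0+\varepsilon)$. The conditional mean $\hat z_s$ does at least as well.
\end{proof}

\begin{theorem}\label{thm:above}
For $p_c<p<1$,
\[
C_{\rm state}(p,0)=(1+o(1))\,n^2R\big((\log p/\log p_c)^2\big).
\]
\end{theorem}
\begin{proof}
Put $D_p=(\log p/\log p_c)^2\in(0,1)$. After adding headers, any model which succeeds with probability $p$ has $D\le D_p+o(1)$ by Lemma \ref{lem:core}. Lemma \ref{lem:rd} gives the lower bound.

For the upper bound, take the model of Lemma \ref{lem:rd} with $D_0=D_p-2\varepsilon$, and define $\hat v$ from it. By Lemma \ref{lem:attain}(a), $\liminf\P(\hat\pi=\Pi)>p$. Add the greedy action of each state. At states whose two largest $y_{sa}$ are within $\delta$, also add all the $z_{sa}$ to coordinate accuracy $n^{-10}$. This costs $O(n^2\delta\log n)=o(n^2)$. By Lemma \ref{lem:attain}(c), w.h.p.\ the planner can compute $\hat\pi$ at all these states. At the other states $\hat\pi$ is w.h.p.\ greedy, by Lemma \ref{lem:expand}(b). Now let $\varepsilon\to0$.
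\end{proof}

\subsection{State-wise models below the threshold}

Here the two-step term determines the cost. Let $w_s$ be $z_s^*$ minus the standardised row of the \emph{runner-up}, the action with the second largest $y_{sa}$. Put
\[
\tau=\kappa\sigma\sqrt{2n},\qquad u_s=\frac{\ip{w_s}\rho}\tau,\qquad W=\frac{M-\E M}\sigma,\qquad L_s=u_s+\frac{\ip{w_s}W}{\sqrt{2n}} .
\]
Note that $\tau$ is of order $n^{-1/2}$. Lemma \ref{lem:expand}(b) gives
\begin{equation}\label{eq:margin}
\ip{w_s}\theta/\tau=L_s+O_\prec(n^{-1/2})\qquad\text{for }\theta=v\text{ and }\theta=\hat v .
\end{equation}
Given $X_s$, the margin $L_s$ is nearly normal with mean $u_s$ and variance one (Lemma \ref{lem:llt}). A state with larger $u_s$ is less likely to have a small margin, so it can describe $w_s$ more coarsely, as in reverse water-filling \cite{Ber}. By (E4), $u_s$ has density $(1+o(1))g\tau$ on $[0,\log n]$. So if $u^2=x\log n$ for a fixed $x>0$, then
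\begin{equation}\label{eq:water}
n^2\,\E\Big[\frac{(u^2-u_s^2)_+}2\Big]=(1+o(1))\,n^2g\tau\,\frac{u^3}3=(1+o(1))\,\frac{\sqrt2}3\gamma\alpha\,(x\,n\log n)^{3/2}.
\end{equation}
From now on, put $\omega=n^{\beta-1/2}$ and fix $0<\eta<\min\{\frac1{10},\frac{1-2\beta}6\}$.

\begin{lemma}\label{lem:upper}
Suppose that $\beta>0$ or $p<p_c$. Then $C_{\rm state}(p,\beta)$ is at most the right side of \eqref{eq:water} with $x=1-2\beta+6\eta$.
\end{lemma}
\begin{proof}
Define $\hat v$ from the model consisting of the headers alone. Put $u_+^2=(1-2\beta+2\eta)\log n$, and call $a$ a \emph{contender} at $s$ if $M_s-y_{sa}\le\tau u_+$. Each state stores its header, the ranking of its actions by $y_{sa}$, and its number of contenders. A state with three or more contenders also stores all its $z_{sa}$ to accuracy $n^{-10}$. A state with exactly two stores $\ell=\lfloor u_s\rfloor$ and the vector $w_s$, with coordinates clipped at $\pm n^\eta$ and rounded to the nearest multiple of
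\[
d=\omega n^{-2\eta}e^{\ell^2/2}\le n^{-\eta}.
\]
Clipping has no effect outside a negligible event.

By (E4), the expected number of states with three or more contenders is $O(\log n)$, so they cost $O(n\log^2n)$. A rounded $w_s$ costs at most $n\log(3n^\eta/d)=\frac n2(x\log n-\ell^2)+O(n)$. Summing over states gives the stated cost, by \eqref{eq:water}.

The planner chooses the contender with the highest estimated score. When there are two, it projects the stored vector onto $\one^\perp$ to get $\tilde w_s$. It estimates $\ip{w_s}{\hat v}$ by the difference of the two header values plus $\ip{\tilde w_s}{\hat v-\rho}$. By Lemma \ref{lem:expand}(c), the error is $O_\prec(d\tau)$. Outside a negligible event, the planner can differ from $\hat\pi$ at $s$ in only three ways.

First, $\hat\pi(s)$ may not be a contender. Consider an action with $M_s-y_{sa}=\tau u>\tau u_+$. By Lemma \ref{lem:expand}(b) and Lemma \ref{lem:llt}(b), the conditional probability that it outscores the greedy action is at most $C\exp(-\min\{u,\log n\}^2/2)$. For each pair of actions, $u$ has density at most $\tau$. The expected number of such states is therefore $O(n\tau e^{-u_+^2/2})=O(n^{\beta-\eta})$.

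Second, the planner may err at a state with three or more contenders, or with two contenders and $e^{\ell^2/2}\le n^\eta$. The estimation error there is $O_\prec(n^{-1+\beta-\eta})$. By Lemma \ref{lem:attain}(c), this happens at $o(n^\beta)$ states in probability.

Third, it may err at a state with two contenders and $e^{\ell^2/2}>n^\eta$. By \eqref{eq:margin}, this requires $|L_s|\le n^{\eta/4}(d+n^{-1/2})$. By Lemma \ref{lem:llt}(a), the conditional probability of this is at most
\[
Ce^{-u_s^2/2}\,n^{\eta/4}(d+n^{-1/2})\le2C\omega n^{-3\eta/4}.
\]
There are $O(\sqrt{n\log n})$ states with two contenders in expectation, so the expected number of these errors is $o(n^\beta)$.

Thus the planner differs from $\hat\pi$ at $o(n^\beta)$ states in probability. If $\beta>0$, it succeeds w.h.p.\ by Lemma \ref{lem:attain}(b). If $\beta=0$, it succeeds with probability at least $p_c-o(1)$ by Lemma \ref{lem:attain}(a).
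\end{proof}

For the lower bound we compare two environments which have the same model. Put
\[
u_-^2=(1-2\beta-6\eta)\log n,\qquad d(u)=\omega n^{2\eta}e^{u^2/2}=n^{-\eta}e^{-(u_-^2-u^2)/2}.
\]
Let $S_0$ consist of the first $k=\lceil n^{1-\eta}\rceil$ states.

\begin{definition}
A \emph{twin} of $X$ is a uniformly distributed environment $X'$ with three properties. The pairs $(X_s,X'_s)$ are independent. The two environments have the same headers. Whenever $u_s\le u_-$, each $z'_{sa}$ agrees with $z_{sa}$ to within $n^{-10}$ on every coordinate in $S_0$.
\end{definition}

Let $w'_s$ be the difference of the standardised rows of $X'$ for the two actions which define $w_s$. A state $s\notin S_0$ is \emph{contested} if $u_s\le u_-$ and every other action has $y_{sa}\le M_s-\delta$. A contested state is \emph{resolved} if
\[
\operatorname{dist}\big(w'_s,\operatorname{span}(w_s,e_s)\big)\le d(u_s)\sqrt n,
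\]
and \emph{unresolved} otherwise.

\begin{lemma}\label{lem:twin}
Let $X'$ be a twin of $X$. Suppose that, with probability bounded away from zero, $\Pi(X)$ and $\Pi(X')$ differ in fewer than $2n^\beta$ states. Then for large $n$ the expected number of unresolved states is at most $n^{1/2-\eta/2}$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:twin}.
\end{proof}

\begin{theorem}\label{thm:below}
Suppose that $0<\beta<1/2$ and $0<p<1$, or that $\beta=0$ and $0<p<p_c$. Then
\[
C_{\rm state}(p,\beta)=(1+o(1))\,\frac{\sqrt2}3\,\gamma\alpha\,\big((1-2\beta)\,n\log n\big)^{3/2}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma \ref{lem:upper} by letting $\eta\to0$.

For the lower bound, take a model which succeeds with probability at least $p$, and add the headers. At each state whose header is compatible with $u_s\le u_-$, also add the $S_0$-coordinates of all its $z_{sa}$, rounded to multiples of $n^{-10}$. The additions cost $O(n\log n+n\tau u_-k\log n)=o(n^{3/2})$. Call the enlarged model $U$, and let $X'$ be a conditionally independent copy of $X$ given $U$. Then $X'$ is a twin. By Jensen's inequality, the planner succeeds for both $X$ and $X'$ with probability at least $p^2$. Lemma \ref{lem:twin} therefore applies.

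Define a function of $(X_s,X'_s)$ by
\[
\psi_s=\tfrac12(n-3)(u_-^2-u_s^2)\,\ind{s\text{ is resolved}} .
\]
Suppose for a moment that $X'_s$ were independent of $X_s$. By (E6), the conditional probability given $X_s$ that $s$ is resolved would be at most $(Cd(u_s))^{n-3}$. The mean of $e^{\psi_s}$ would then be at most $1+(Cn^{-\eta})^{n-3}\le2$. So data processing and (F4) give
\[
I(X;U)=\sum_sI(X_s;U_s)\ge\sum_sI(X_s;X_s')\ge\sum_s\E\psi_s-n\log2 .
\]
A state with $u_s\le u_-$ is resolved unless it lies in $S_0$, has a third action within $\delta$ of the greedy one, or is unresolved. The expected numbers of such states are $O(k\tau u_-)$, $O(n\tau u_-\delta)$ and $O(n^{1/2-\eta/2})$ respectively. Each removes $O(n\log n)$ from the sum, so the total loss is $o(n^{3/2})$. We conclude by \eqref{eq:water} with $x=1-2\beta-6\eta$, and let $\eta\to0$.
\end{proof}

\subsection{Row-wise models}

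A state-wise entry can see whether its state has a near tie, and can stay short if it does not. A row-wise entry cannot see this. Almost every row must therefore be stored as accurately as if it were involved in one.

\begin{theorem}\label{thm:row}
For $0<p<1$ and $0\le\beta<1/2$,
\[
C_{\rm row}(p,\beta)=(1+o(1))\big(\tfrac12-\beta\big)\,mn^2\log n .
\]
\end{theorem}
\begin{proof}
For the upper bound, let each entry store $\bar y_{sa}$ and the vector $z_{sa}$, clipped at $\pm n^\eta$ and rounded to multiples of $\omega n^{-\eta}$. This costs at most $(\frac12-\beta+2\eta+o(1))mn^2\log n$. Regard it as a state-wise model. A header identifies the greedy action except with probability $O(n^{-10})$, so $D\to0$. As in Lemma \ref{lem:upper}, Lemma \ref{lem:expand}(c) lets the planner estimate every score to within $O_\prec(n^{-1+\beta-\eta})$. By Lemma \ref{lem:attain}, it succeeds w.h.p. Let $\eta\to0$.

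For the lower bound, add $\bar y_{sa}$ and the rounded $S_0$-coordinates of $z_{sa}$ to every entry, at a total cost of $o(n^2)$. Let $X'$ be a conditionally independent copy of $X$ given the enlarged model. Again $X'$ is a twin and Lemma \ref{lem:twin} applies. This time all the pairs $(z_{sa},z'_{sa})$ are independent, and
\[
I(X;U)\ge\sum_{s,a}I(z_{sa};z'_{sa}).
\]

Fix $s\notin S_0$ and $a$. Set $(z_{sa},z'_{sa})=(z,z')$ and draw the pairs for the other actions at random. Let $h_0(z)$ be the probability that $a$ is greedy, $s$ is contested and $u_s\le1$. Let $h(z,z')\le h_0(z)$ be the probability that, in addition, $s$ is resolved. With $y=\ip z\rho$,
\[
h_0(z)=(m-1)\big(F(y)-F(y-\tau)\big)F(y-\delta)^{m-2}.
\]
Given $\varepsilon>0$, there is $c>0$ such that $\P(h_0\ge c\tau)\ge1-\varepsilon$ for large $n$. Indeed, $F(y)$ is uniform and $F(y-\delta)\ge F(y)-\delta$. For any $t,K>0$ we have $\P(f(y)\le t)\le2Kt+K^{-2}$. Also $f(y-\tau)\ge f(y)/2$ except with probability $4\tau$, since $f$ has total variation at most $2$. Unimodality then bounds $f$ from below on $[y-\tau,y]$.

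It follows that
\[
\P(s\text{ is unresolved})\ge\E[h_0-h]\ge(c\tau-1/n)\,\P(h_0\ge c\tau,\ h<1/n).
\]
By Lemma \ref{lem:twin}, the average of $\P(h\ge1/n)$ over $s\notin S_0$ is thus at least $1-\varepsilon-o(1)$.

If $z'$ were independent of $z$, then (E6) and Markov's inequality would give $\P(h\ge1/n)\le q$, where $q=n(Cd(1))^{n-3}$. Apply (F4) with $\psi=\ind{h\ge1/n}\log(1/q)$. This gives
\[
I(z_{sa};z'_{sa})\ge\P(h\ge1/n)\big(\tfrac12-\beta-2\eta-o(1)\big)\,n\log n-\log2 .
\]
Sum over $s$ and $a$, and let $\varepsilon,\eta\to0$.
\end{proof}

\section{Conclusion}

The optimal policy for one goal carries information $n\log m$, but a modular model from which it can be computed carries much more. With one entry per state the cost is of order $(n\log n)^{3/2}$ or $n^2$, according to whether the required probability of success is below or above $p_c$. With one entry per row it is of order $n^2\log n$. The leading constants depend on the reward through a single number at most.

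Like \cite{HFA}, these results concern optimal actions. The actions which are expensive to find occur at near ties, where a mistake loses little reward, so we have not shown that high reward requires a large model. In particular, the greedy policy is itself a state-wise model with information $n\log m$, and by Lemma \ref{lem:expand}(b) it is wrong in only $n^{1/2+o(1)}$ states. Theorem \ref{thm:below} shows that any improvement in this exponent raises the cost to order $(n\log n)^{3/2}$.

We have not treated the boundary cases $p=p_c$ and $\beta=1/2$, or the finite-horizon objective of \cite{HFA}, whose best stationary policy need not solve a Bellman equation. The exponents also rely on the rapid mixing of a uniformly random environment. It would be interesting to know the cost under sparse priors, or when each entry may read the entries written before it.

\section*{Appendix}
\appendix

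\section{Standard facts and elementary estimates}\label{ap:facts}

We use the following published results.
\begin{enumerate}
\item[(F1)] Log-concavity is preserved by products, affine images, restriction to convex sets and exponential tilting. The distribution function of a log-concave density is log-concave. A log-concave variable with mean $0$ and variance $1$ has density at most $1$ and tails at most $Ce^{-ct}$. A log-concave density on $\mathbb R^2$ with identity covariance is bounded by an absolute constant. See \cite[Section 5]{LV}.
\item[(F2)] If log-concave densities on a fixed Euclidean space converge weakly to a density, then they converge in $L^1$. They converge uniformly if the limit is continuous \cite[Proposition 2]{CS}.
\item[(F3)] Let $Z$ have $mn$ independent, identically distributed log-concave rows, with mean zero and identity covariance in dimension $n-1$. Then $\|Z\|_{\rm op}\le C_m\sqrt n$ with probability at least $1-e^{-c\sqrt n}$ \cite{ALPT}.
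\item[(F4)] For bounded $\psi$, we have $I(Y;Y')\ge\E\psi(Y,Y')-\log\E_\otimes e^{\psi}$, where $\E_\otimes$ refers to the product of the marginals. This is the Donsker--Varadhan inequality.
\item[(F5)] Let $E$ have $n$ independent unit exponential coordinates. For $D_0,\varepsilon>0$ and large $n$, there is a set of at most $e^{n(R(D_0)+\varepsilon)}$ points whose mean squared distance from $E$ is at most $n(D_0+\varepsilon)$ \cite[Chapter 7]{Ber}. A $1$-Lipschitz function of $E$ has variance at most $4$ \cite{BL}.
\end{enumerate}

For variables bounded by a power of $n$, an estimate $Y\prec n^x$ passes to conditional expectations, by Markov's inequality. It also bounds the moments up to factors $n^\varepsilon$. We use this without further comment. The following estimates are elementary consequences of the facts above.

\medskip\noindent\textbf{(E1)} If $\theta$ is independent of $z_{sa}$, then $\ip{z_{sa}}\theta\prec\|\theta\|$ by (F1). In particular $\|z_{sa}\|_\infty$, $\|\hat z_s\|_\infty$ and $M_s$ are all $O_\prec(1)$. By (F3), the matrix $Z$ of all the rows $z_{sa}$ has $\|Z\|_{\rm op}\prec\sqrt n$.

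\medskip\noindent\textbf{(E2)} Since $\ip{E_{sa}}\one=n+O_\prec(\sqrt n)$, we have $z_{sa,i}=E_{sa,i}-1+O_\prec(n^{-1/2})$. For weights $\theta$ independent of $z_{sa}$ and $z_{tb}$, Rosenthal's inequality then gives
\[
\sum_i\theta_iz_{sa,i}z_{tb,i}=\ind{(s,a)=(t,b)}\sum_i\theta_i+O_\prec\big(\sqrt n\,\|\theta\|_\infty\big).
\]

\medskip\noindent\textbf{(E3)} Let $\theta\perp\one$ be a function of block $s$ with $\|\theta\|_\infty\prec1$. Then $\ip\theta M\prec\sqrt n$ and $\ip\theta{M^\circ}\prec\sqrt n$. To see this, centre $M$ or $M^\circ$, remove the term with index $s$, and apply Rosenthal's inequality given block $s$.

\medskip\noindent\textbf{(E4)} The density $f$ is unimodal and at most $1$, so its total variation is at most $2$. The gap between the two largest $y_{sa}$ has density
\[
g(t)=m(m-1)\int f(y+t)f(y)F(y)^{m-2}\,dy ,
\]
which satisfies $g(t)\le m$ and $|g(t)-g|\le2m^2t$. The probability that the second and third largest values are within $t$ and $t'$ of the largest is $O(tt')$. The interval $[-2,2]$ has $f$-mass at least $3/4$, so Cauchy--Schwarz on this interval gives $g\ge c_m$. Finally, $M_s$ has density at most $m$, so $1/(12m^2)\le\sigma^2\le m$.

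\medskip\noindent\textbf{(E5)} On an irregular bin, $\sup f\le(1+n^{1/10})(\sup f-\inf f)$. The irregular bins therefore have total mass $O(\delta n^{1/10})=O(n^{-3/10})$. By unimodality, the points within $t<\delta/2$ of an endpoint have mass $O(t/\delta)$. Also,
\[
\P(s\in\cT)=\binom m2\sum_{\text{regular bins }J}\Big(\int_Jf\Big)^2F(\min J)^{m-2}=(1+o(1))\,\frac{g\delta}2 .
\]
Hence $|\cT|=(1+o(1))\,ng\delta/2$ w.h.p.

\medskip\noindent\textbf{(E6)} For any affine subspace $V$ of dimension at most two and any $d>0$,
\[
\P\big(\operatorname{dist}(z_{sa},V)\le d\sqrt n\big)\le(Cd)^{n-3}.
\]
After projecting and enlarging $V$, we may take it to be a plane in $\one^\perp$. The vector $z_{sa}$ is uniform on a simplex which has volume at least $1$ and lies in a ball of radius $n+1$. The probability is thus at most $\pi(n+1)^2$ times the volume of an $(n-3)$-dimensional ball of radius $d\sqrt n$.

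\medskip
The coordinates of $W$ are independent and standardised. They are log-concave, because $M_s$ has density $mfF^{m-1}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The next lemma is an application of Cram\'er's tilting method.

\begin{lemma}\label{lem:llt}
Let $\theta_1,\theta_2$ be deterministic vectors with $\|\theta_i\|_\infty\le n^{-1/4}$ and $|\ip{\theta_i}{\theta_j}-\ind{i=j}|\le n^{-1/4}$. The following hold uniformly for $|x_1|,|x_2|\le2\log n$.
\begin{enumerate}
\item[(a)] The density of $(\ip{\theta_1}W,\ip{\theta_2}W)$ at $x$ is $(1+o(1))\varphi(x_1)\varphi(x_2)$. That of $\ip{\theta_1}W$ at $x_1$ is $(1+o(1))\varphi(x_1)$.
\item[(b)] $\P(|\ip{\theta_1}W|\ge|x_1|)\le Ce^{-x_1^2/2}$.
\item[(c)] For any unit vector $\theta\perp\theta_1$ and any real $t$, the density of $(\ip{\theta_1}W,\ip\theta W)$ at $(x_1,t)$ is at most $Ce^{-x_1^2/2}$.
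\end{enumerate}
\end{lemma}
\begin{proof}
Put $h=x_1\theta_1+x_2\theta_2$. By the tail bound in (F1),
\[
\log\E e^{\ip hW}=\tfrac12\|h\|^2+O(\|h\|_\infty\|h\|^2)=\tfrac12\|x\|^2+o(1).
\]
With $x_2=0$, Markov's inequality gives (b).

Now tilt the law of $W$ by $e^{\ip hW}$. The coordinates remain independent and log-concave. They have means $h_j+O(h_j^2)$, variances $1+O(|h_j|)$ and bounded third moments. By Lyapunov's theorem, $(\ip{\theta_1}W,\ip{\theta_2}W)-x$ tends to a standard normal vector under the tilted law. By (F2), the tilted density at $x$ tends to $1/(2\pi)$. The original density at $x$ is the tilted one multiplied by $e^{-\|x\|^2/2+o(1)}$. This holds along every sequence of admissible data, and hence uniformly. The one-dimensional case is identical.

For (c), tilt by $h=x_1\theta_1$. The tilted pair $(\ip{\theta_1}W,\ip\theta W)$ is log-concave and its covariance tends to the identity, so its density is bounded by (F1).
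\end{proof}

We apply this lemma after conditioning on one or two blocks. The $\theta_i$ are then differences of two rows divided by $\sqrt{2n}$, with the coordinates of the conditioned states set to zero. By (E1) and (E2), the hypotheses hold outside a negligible event. The omitted coordinates shift $x$ by $O_\prec(n^{-1/2})$, which changes the bounds by a factor $1+o(1)$.

\section{Proof of Lemma \ref{lem:expand}}\label{ap:expand}

\subsection{First estimates}

The map $\kappa T$ has Lipschitz constant at most $\kappa\|Z\|_{\rm op}\prec n^{-1/2}$, and $T(\rho)=M$. Equation \eqref{eq:bellman} therefore gives
\[
\|v-\rho\|\prec n^{-1/2},\qquad\|v-\rho-\kappa M\|\prec n^{-1}.
\]
By (E3) and Cauchy--Schwarz, $\ip{z_{sa}}v-y_{sa}\prec n^{-1/2}$.

Let $\cN\supseteq\cT$ be the set of states whose two largest $y_{sa}$ are within $\delta$. By (E4), $|\cN|\prec n^{3/5}$. Outside a negligible event, the greedy action attains $T(v)_j$ for every $j\notin\cN$. We also have $T(v)_j-M_j^\circ\prec\delta$ for every $j$, and $\|M-M^\circ\|\prec\delta n^{3/10}=n^{-1/10}$.

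\subsection{A leave-one-out bound}

Fix $s$, and let a prime denote a quantity recomputed after block $s$ is replaced by an independent copy. The subscript $-s$ deletes coordinate $s$. For any vector-valued function $\chi$ of the blocks,
\begin{equation}\label{eq:loo}
\|\chi\|\prec B\ \text{ and }\ \|(\chi-\chi')_{-s}\|\prec B/\sqrt n\quad\Longrightarrow\quad\ip{z_{sa}}\chi\prec B .
\end{equation}
Indeed, $\ip{z_{sa}}{\chi'}\prec B$ by independence. Coordinate $s$ of $\chi-\chi'$ contributes $O_\prec(B)$, and so do the remaining coordinates, by Cauchy--Schwarz.

By (E3), $\|\xi\|\prec n$ and $\|\hat\xi\|\prec n$. For $j\ne s$, resampling changes $\xi_j$ and $\hat\xi_j$ by $O_\prec(1)$. So \eqref{eq:loo} applies to $\kappa^2\xi$ and $\kappa^2\hat\xi$ with $B=n^{-1}$. It also applies to $\kappa(M-M^\circ)$ with the same $B$. Together with (E3), this shows that (b) follows from (a). Part (c) follows from (E3), the bound $\|\kappa^2\hat\xi\|\prec n^{-1}$ and Cauchy--Schwarz.

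\subsection{The remainder}

To prove (a), we apply \eqref{eq:loo} with $B=n^{-11/10}$ to
\[
\chi=v-v^\circ=\kappa\big(T(v)-M^\circ-\kappa\xi\big).
\]
For $j\notin\cN$,
\[
\chi_j=\kappa(M_j-M^\circ_j)+\kappa\ip{z_j^*}{v-\rho-\kappa M^\circ}.
\]
By the bound on $\|Z\|_{\rm op}$, these coordinates have total norm $O_\prec(n^{-3/2})$. For $j\in\cN$ we have $\chi_j\prec\kappa\delta$. Hence $\|\chi\|\prec\kappa\delta n^{3/10}\le B$.

Next, $v_s-v'_s\prec n^{-1}$ and $\|(v-v')_{-s}\|\le\kappa\|Z\|_{\rm op}\|v-v'\|$. It follows that $\|(v-v')_{-s}\|\prec n^{-3/2}$. Since $T(v)_s-M_s^\circ\prec\delta$, the vector
\[
h=v-v'-\kappa(M^\circ_s-M_s^{\circ\prime})e_s
\]
satisfies $\|h\|\prec n^{-7/5}$.

For $j\notin\cN\cup\{s\}$ we have $\chi_j-\chi'_j=\kappa\ip{z_j^*}h$. These coordinates have total norm $O_\prec(n^{-19/10})$. For $j\in\cN\setminus\{s\}$, treating coordinate $s$ separately gives $\ip{z_{ja}}{v-v'}\prec n^{-1}$, and so $\chi_j-\chi_j'\prec n^{-2}$. These coordinates have total norm $O_\prec(n^{-17/10})$. Both bounds are smaller than $B/\sqrt n=n^{-16/10}$, as required. \qed

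\section{Proof of Lemmas \ref{lem:core} and \ref{lem:attain}}\label{ap:core}

It is enough to work along subsequences on which $\sigma$, $g$ and $D$ converge. Put $\varsigma^2=\lim2\gamma^4\sigma^2D$.

For $s\in\cT$, let $a_s<b_s$ be the two actions in the highest bin, ordered by their labels. Put $w^\circ_s=z_{sa_s}-z_{sb_s}$ and
\[
\mu_s=n\ip{w^\circ_s}{\hat v},\qquad N_s=n\kappa^2\sum_{j\notin\cT}w^\circ_{sj}\ip{z_j^*-\hat z_j}{M^\circ}.
\]
By Lemma \ref{lem:expand}(a),
\begin{equation}\label{eq:signal}
n\ip{w^\circ_s}v=\mu_s+N_s+O_\prec(n^{-1/10}).
\end{equation}
Let $\cG_0$ be the $\sigma$-algebra generated by the bins of all the $y_{sa}$ and by the entries $U_j$ with $j\notin\cT$. Let $\cG$ be generated by $\cG_0$ and the blocks $(X_s,U_s)$ with $s\in\cT$. Each is generated by one variable per block, so the blocks remain independent given either. The vectors $M^\circ$ and $\hat v$ are $\cG_0$-measurable. The numbers $\mu_s$ and the output of any planner are $\cG$-measurable.

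\subsection{The predicted margins}

Given $\cG_0$, the $\mu_s$ are independent. The two rows which make up $w^\circ_s$ are independent and uniform on a slab of the simplex, so $\mu_s$ is conditionally log-concave. By Lemma \ref{lem:expand}(b),
\[
\frac{\mu_s}{n\delta}=\frac{y_{sa_s}-y_{sb_s}}\delta+O_\prec(n^{-1/10}).
\]
The bin is regular, so the conditional law of this variable tends to the law with density $(1-|t|)_+$. The convergence is uniform over $s\in\cT$, outside a negligible event in $\cG_0$. By (F2), the densities converge uniformly too. Thus the conditional density of $\mu_s$ is $(1+o(1))/(n\delta)$ on any fixed bounded interval, and is at most this everywhere.

For fixed $K>0$, put $\cC_K=\{s\in\cT:|\mu_s|\le K\}$. Using the size of $\cT$ from (E5), we obtain the following in probability:
\begin{gather}
\E\big[\,|\cC_K|\bigm|\cG_0\big]=gK+o(1),\qquad\E\Big[\sum_{s\in\cT\setminus\cC_K}\mu_s^{-2}\Bigm|\cG_0\Big]\le\frac gK+o(1),\label{eq:count}\\
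\E\Big[\prod_{s\in\cC_K}\Phi(|\mu_s|/\varsigma)\Bigm|\cG_0\Big]=\exp\Big(-g\int_0^K\Phi(-t/\varsigma)\,dt\Big)+o(1)\qquad(\varsigma>0).\label{eq:product}
\end{gather}
As $K\to\infty$, the integral multiplied by $g$ tends to $g\varsigma/\sqrt{2\pi}$. This equals $\gamma^2\alpha\sqrt{D/\pi}+o(1)$, so by \eqref{eq:pc} the right side of \eqref{eq:product} tends to $p_c^{\sqrt D}+o(1)$.

\subsection{The unpredictable part}

Let $\Sigma_j=\operatorname{Cov}(z_j^*\mid U_j)$ and $W^\circ=M^\circ-\E M^\circ$, and put $\nu_j=\ip{W^\circ}{\Sigma_jW^\circ}$. Given $\cG$, the variables $\ip{z_j^*-\hat z_j}{M^\circ}$ with $j\notin\cT$ are independent and centred. Since $\Sigma_j\one=0$, their variances are the $\nu_j$. By (E3), $\nu_j\prec n$, and their conditional third absolute moments are $O_\prec(n^{3/2})$.

The map $\theta\mapsto\ip\theta{\Sigma_j\theta}^{1/2}$ is a seminorm, and it is $O_\prec(1)$ on basis vectors. So, with $\Sigma_j$ held fixed, resampling or deleting one coordinate of $W^\circ$ changes $\nu_j$ by $O_\prec(\sqrt n)$. The same holds with $\Sigma_j$ replaced by $\E\Sigma_j$, whose operator norm is at most $m$.

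We first show that
\begin{equation}\label{eq:variance}
n^{-2}\sum_{j\notin\cT}\nu_j=\sigma^2D+o(1)\quad\text{in probability}.
\end{equation}
The indices in $\cT$ contribute $O_\prec(n^{8/5})$, so we may sum over all $j$. Let $Q_j$ be the quadratic form of $\Sigma_j-\E\Sigma_j$, evaluated at $W^\circ$ with coordinate $j$ set to zero. It has mean zero given the blocks other than $j$. For $i\ne j$, let $Q_j^{(i)}$ be the same form with coordinate $i$ also set to zero. This does not depend on block $i$, so
\[
\E Q_iQ_j=\E\,Q_i\big(Q_j-Q_j^{(i)}\big)=O(n^{3/2+\varepsilon}).
\]
Also $\E Q_j^2=O(n^{2+\varepsilon})$. Hence $\sum_jQ_j=o(n^2)$ in probability. Up to $o(n^2)$, the sum $\sum_j\nu_j$ is therefore $\ip{W^\circ}{\bar\Sigma W^\circ}$, where $\bar\Sigma=\sum_j\E\Sigma_j$.

The matrix $\bar\Sigma$ is deterministic, with trace $Dn^2$ and operator norm at most $mn$. The coordinates of $W^\circ$ are independent and centred, with variance $\sigma^2+o(1)$ and bounded fourth moments. The quadratic form thus has mean $(\sigma^2+o(1))Dn^2$ and variance $O(\operatorname{tr}\bar\Sigma^2)=O(n^3)$. This proves \eqref{eq:variance}.

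Next, for $s,t\in\cT$,
\[
\operatorname{Cov}(N_s,N_t\mid\cG)=n^2\kappa^4\sum_jw^\circ_{sj}w^\circ_{tj}\,\ind{j\notin\cT}\nu_j .
\]
Recompute the weights $\ind{j\notin\cT}\nu_j$ after resampling blocks $s$ and $t$. This changes the sum by $O_\prec(n^{3/2})$ and makes the weights independent of $X_s$ and $X_t$. Now (E2), applied to each pair of actions, and \eqref{eq:variance} give
\begin{equation}\label{eq:cov}
\operatorname{Cov}(N_s,N_t\mid\cG)=\varsigma^2\,\ind{s=t}+o(1)
\end{equation}
in probability, uniformly in $s,t\in\cT$.

The conditional third absolute moments of the summands of $N_s$ add up to $O_\prec(n^{-1/2})$. By \eqref{eq:count}, $|\cC_K|$ is bounded in probability. So if $\varsigma>0$, the multivariate Lyapunov theorem applies. It shows that the conditional probabilities of all orthants for $(N_s)_{s\in\cC_K}$, given $\cG$, are uniformly within $o(1)$ of those for independent normal variables of mean zero and variance $\varsigma^2$, in probability.

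\subsection{No planner does better}

Lemma \ref{lem:core} is trivial if $\varsigma=0$, so assume that $\varsigma>0$. For $s\in\cC_K$, the pair $(a_s,b_s)$ is $\frac1{100}$-close. By Lemma \ref{lem:close}, w.h.p.\ all other actions have $y$-values lower than $y_{sa_s}$ by at least $n^{-9/20}$. By Lemma \ref{lem:expand}(b) they are not optimal. Hence $\Pi(s)$ is $a_s$ or $b_s$, according to the sign of \eqref{eq:signal}.

A planner which returns $\Pi$ must guess all these signs, and its guesses are $\cG$-measurable. By the normal approximation, the probability that they are all right is at most
\[
\E\prod_{s\in\cC_K}\Phi(|\mu_s|/\varsigma)+o(1).
\]
Apply \eqref{eq:product} and let $K\to\infty$. This proves Lemma \ref{lem:core}.

\subsection{The bound is attained}

Suppose that $(\hat\pi(s),b)$ is a $\frac1{100}$-close pair. On the event of Lemma \ref{lem:close}, the two actions are alone in a regular bin. Outside a negligible event no action lies in a higher bin, since it would outscore $\hat\pi(s)$. So $s\in\cT$, and the two actions are $a_s$ and $b_s$.

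In particular, w.h.p.\ any state whose two highest scores are within $n^{-1-\varepsilon}$ belongs to $\cC_K$. Letting $K\to0$ in \eqref{eq:count} proves Lemma \ref{lem:attain}(c) for $\beta=0$.

Likewise, w.h.p.\ any state with $\hat\pi(s)\ne\Pi(s)$ belongs to $\cT$ and has $\mu_s\ip{w^\circ_s}v\le0$. For $s\notin\cC_K$, this requires $|N_s|\ge|\mu_s|/2$, by \eqref{eq:signal}. By Chebyshev's inequality, \eqref{eq:cov} and \eqref{eq:count}, the probability of any such error is at most $4g\varsigma^2/K+o(1)$.

If $\varsigma>0$, the probability of no error in $\cC_K$ is at least the expectation of the product in \eqref{eq:product}, up to $o(1)$, and we let $K\to\infty$. If $\varsigma=0$, we use $\P(\cC_K\ne\emptyset)\le gK+o(1)$ and let $K\to0$. In both cases we obtain Lemma \ref{lem:attain}(a). \qed

\section{Proof of Lemma \ref{lem:twin}}\label{ap:twin}

Here the blocks are the pairs $(X_s,X'_s)$. Whether $s$ is unresolved depends only on block $s$. Let $\lambda_s$ be the probability of this event, and put $\Lambda=\sum_s\lambda_s$. Suppose that $\Lambda>n^{1/2-\eta/2}$ along a subsequence. We will show that w.h.p.\ the two optimal policies differ in more than $2n^\beta$ states, contrary to the hypothesis.

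Put
\[
L_s'=u_s+\frac{\ip{w'_s}W}{\sqrt{2n}},\qquad\Delta_s=n^{-\eta}d(u_s)=\omega n^\eta e^{u_s^2/2}.
\]
At a contested state, $n^{-1/2+\eta}\le\Delta_s\le n^{-2\eta}$. Let $v'$ solve \eqref{eq:bellman} for $X'$. Since the headers agree, Lemma \ref{lem:expand}(b) gives $\ip{w_s'}{v'}/\tau=L'_s+O_\prec(n^{-1/2})$. It also shows that no third action is optimal at a contested state, in either environment. Together with \eqref{eq:margin}, this gives the following criterion, outside a negligible event. \emph{The optimal policies differ at every contested state where $L_s$ and $L_s'$ have opposite signs and both have size at least $\Delta_s/2$.}

\subsection{Many unresolved states have a small margin}

Let $\iota_s\in\{-1,1\}$ be the sign of $\sum_{j\notin S_0}(w_s-w_s')_jW_j$, with $\iota_s=1$ if the sum is zero. Define
\[
\cE_s=\{s\text{ is unresolved and }\iota_sL_s\in[\Delta_s/2,\Delta_s]\},\qquad q=\frac{\omega n^\eta}{2\sqrt{2\pi}} .
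\]
The widths were chosen so that $\frac12\Delta_s\varphi(u_s)=q$ for every value of $u_s$. We claim that, uniformly over distinct $s,t\notin S_0$,
\begin{equation}\label{eq:moments}
\P(\cE_s)=(1+o(1))q\lambda_s+O(n^{-10}),\qquad\P(\cE_s\cap\cE_t)=(1+o(1))q^2\lambda_s\lambda_t+O(n^{-10}).
\end{equation}
We prove the second formula. The first is the same argument with one state.

Condition on blocks $s$ and $t$, and suppose that both states are unresolved. Outside a negligible set of values of these blocks, Lemma \ref{lem:llt}(a) shows that the event
\[
L_s\in[\Delta_s/2,\Delta_s],\qquad L_t\in[\Delta_t/2,\Delta_t]
\]
has conditional probability $(1+o(1))q^2$. It remains to show that inserting the signs makes no difference. This is the purpose of $S_0$.

Condition further on all $W_j$ with $j\notin S_0$. The signs $\iota_s$ and $\iota_t$ are now fixed, and
\[
(L_s,L_t)=\sqrt{k/n}\,\big(x_s+\ip{\theta_s}W,\ x_t+\ip{\theta_t}W\big).
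\]
Here $x_s,x_t$ are fixed numbers, and $\theta_s,\theta_t$ are the restrictions of $w_s,w_t$ to $S_0$, divided by $\sqrt{2k}$. Since $k\ge n^{9/10}$, (E1) and (E2) show that these vectors satisfy the hypotheses of Lemma \ref{lem:llt}, outside a negligible event.

Consider the four rectangles $\pm[\Delta_s/2,\Delta_s]\times\pm[\Delta_t/2,\Delta_t]$. After division by $\sqrt{k/n}$, they lie within $O(n^{-3\eta/2})$ of the origin. If $|x_s|,|x_t|\le\log n$, then Lemma \ref{lem:llt}(a) shows that their conditional probabilities agree up to a factor $1+o(1)$. Otherwise all four are smaller than any power of $n$, by Lemma \ref{lem:llt}(b). Averaging proves \eqref{eq:moments}.

Now $q\Lambda\ge cn^{\beta+\eta/2}\to\infty$. By \eqref{eq:moments} and Chebyshev's inequality, w.h.p.\ the number of events $\cE_s$ which occur is $(1+o(1))q\Lambda$.

\subsection{The twin reverses most of these margins}

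Condition on block $s$, and suppose that $s$ is unresolved. Set coordinate $s$ of $w_s$ and of $w'_s$ to zero. The component of their difference orthogonal to the first vector then has length greater than $d(u_s)\sqrt n$. Let $\theta$ be the unit vector in its direction.

For each value of $L_s$, the condition $|L_s-L_s'|\le2\Delta_s$ confines $\ip\theta W$ to an interval of length $O(\Delta_s/d(u_s))=O(n^{-\eta})$. By Lemma \ref{lem:llt}(c), outside a negligible set of values of the block,
\[
\P\big(|L_s|\le\Delta_s,\ |L_s-L'_s|\le2\Delta_s\bigm|X_s,X'_s\big)\le C\Delta_se^{-u_s^2/2}n^{-\eta}=O(qn^{-\eta}).
\]
By Markov's inequality, w.h.p.\ at least $q\Lambda/2$ states satisfy both $\cE_s$ and $|L_s-L'_s|>2\Delta_s$.

At such a state, the coordinates in $S_0$ contribute $O_\prec(n^{-9})$ to $L_s-L_s'$, by the definition of a twin. So $L_s-L'_s$ has sign $\iota_s$, and
\[
\iota_sL_s\ge\Delta_s/2,\qquad\iota_sL'_s<\iota_sL_s-2\Delta_s\le-\Delta_s .
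\]
By the criterion above, the optimal policies differ at all these states. Since $q\Lambda/2>2n^\beta$ for large $n$, this is the required contradiction. \qed

\end{document}
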